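# If Your Prior Is Gaussian Then You Can Approximate the Least Core for All Coalitions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for the least core protect most coalitions. Protecting all of them takes exponentially many evaluations in the worst case. We show that far fewer suffice when the game is drawn from a known Gaussian prior, with any mean and covariance, scaled so that the largest absolute value of a coalition is at most 1 in expectation. If every coalition's value has variance $O(1/n)$, then $n^{\tilde O(1/\epsilon)}$ sampled coalitions yield payoffs whose largest deficit, over all $2^n$ coalitions, exceeds the optimum by at most $\epsilon$ in expectation. The payoffs are a polynomial of degree $\tilde O(1/\epsilon)$ in the sampled values, with coefficients that depend on the prior. The exponent is optimal up to logarithmic factors among non-adaptive algorithms. Without the variance bound, quasi-polynomially many samples suffice.

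For centered priors with a fixed differentiable dot-product kernel, we also show that the nucleolus converges to the Banzhaf value, so nearly linearly many uniform samples recover it. If the kernel has an odd term of degree at least three, the whole least core converges to that point, and the Shapley value stays a constant away.

## 1 Introduction

Yan and Procaccia (2021) proposed the least core as an alternative to the Shapley value for assigning credit to features and data. Their argument is economic. A group of data vendors that is paid much less than it could earn alone will leave, and the least core makes the largest such deficit as small as possible. They showed that a small sample of coalitions yields payoffs that satisfy all but a $\delta$-fraction of the constraints, as measured by the sampling distribution.

The economic argument, however, needs $\delta=0$. Vendors do not form coalitions at random, and one badly underpaid group is enough to break the agreement. A $\delta$-fraction can easily contain every coalition that matters.

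For worst-case games this gap cannot be closed. Give value 1 to the grand coalition and to one hidden set of $n/2$ players, and value 0 to all other coalitions. The core is nonempty. Yet an algorithm with $2^{o(n)}$ evaluations almost never sees the hidden set, and it underpays that set by at least $1/2$ roughly half of the time.

The standard model of uncertainty about an expensive black-box function is a Gaussian prior. At first sight this does not help, because the worst-off coalition can still be out of reach. If the values are independent $\mathcal N(0,1/n)$ variables, the largest is about $\sqrt{2\ln 2}$, whereas $q$ adaptive evaluations find a coalition of expected value at most $\sqrt{2\ln(q+1)/n}$. We show that under a Gaussian prior one can nevertheless *pay* every coalition almost optimally, without finding the worst-off one.

### 1.1 Our Results

Our main result, Theorem 1, applies to every known Gaussian prior with $\mathbb E\max_S|v(S)|\le1$. It assumes no symmetry, monotonicity, diminishing returns or bound on the order of interactions. It gives a sampling distribution and a polynomial payoff rule whose expected largest deficit is within $\epsilon$ of the optimum. For fixed $\epsilon$, the number of samples is $n^{O(\log n)}$. When all variances are $O(1/n)$, it is $n^{O(\epsilon^{-1}\log(1/\epsilon))}$ and the degree of the rule does not depend on $n$. The distribution and the coefficients are determined before any value is observed. We do not claim that this preprocessing is efficient.

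Theorem 2 shows that the exponent is nearly tight. For some priors with variances at most $1/n$, every non-adaptive algorithm needs $n^{\tilde\Omega(1/\epsilon)}$ evaluations.

Theorem 3 identifies the solution, and makes the algorithm explicit and efficient, for centered priors with a fixed differentiable dot-product kernel. In this model it answers two questions raised by Yan and Procaccia: whether their lower bound for the nucleolus reflects typical games, and whether the Shapley value and the least core usually coincide. The nucleolus can be learned from nearly linearly many samples. The Shapley value is near the least core exactly when the kernel has no odd term of degree three or more.

### 1.2 Related Work

The sample-based approach to the core goes back to Balcan, Procaccia, and Zick (2015) and Balkanski, Syed, and Vassilvitskii (2017). Gemp et al. (2024) and Harris, Prasad, and Trockman (2026) give iterative algorithms for the least core. The polynomial sample bounds for general games in this line of work allow a fraction of the coalitions to be violated. Guarantees for all coalitions are known for structured games, such as the 2-approximation of Schulz and Uhan (2013) under diminishing returns. Cornelisse et al. (2022) train networks to predict payoffs over a distribution of games, and Rundel et al. (2026) use Gaussian priors to estimate Shapley values. We know of no earlier all-coalition guarantee for general Gaussian priors.

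The closest mathematical result to Theorem 1 is by De, Nadimpalli, O'Donnell, and Servedio (2024), who approximate the supremum of one Gaussian process using a constant number of its coordinates. We need to locate a near-minimizer of an $n$-parameter family of suprema. Theorem 2 shows that this can take polynomially many coordinates. Our proof combines Maurey's sampling argument (Pisier 1981), level-$k$ inequalities (O'Donnell 2014), and the Poincaré bound used for active subspaces (Constantine, Dow, and Wang 2014). The idea of exploiting a small set of possible gradients appears in Eldan (2018). In contrast to our result, low-degree polynomials fail to find near-maximizers of certain spin glasses (Gamarnik, Jagannath, and Wein 2020).

The proof of Theorem 3 borrows two ideas from spin glass theory. One is Chatterjee's (2009) argument for multiple peaks. The other is the use of many nearly orthogonal states to obtain uniform concentration, due to Subag (2024) and developed on the cube by Chen, Panchenko, and Subag (2023).

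## 2 Preliminaries

A game on $N=\{1,\dots,n\}$, $n\ge2$, is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $\|v\|=\max_S|v(S)|$ and $x(S)=\sum_{i\in S}x_i$. A payoff vector $x\in\mathbb R^n$ is *efficient* if $x(N)=v(N)$. Values and payoffs may be negative. Define

$$e(v,x)=\max_{S\subseteq N}\big(v(S)-x(S)\big),\qquad e^\star(v)=\min_{x\text{ efficient}}e(v,x).$$

The *least core* is the set of minimizers. The *regret* of an efficient $x$ is $\operatorname{reg}(v,x)=e(v,x)-e^\star(v)$. Regret at most $\epsilon$ is the $(\epsilon,\delta)$-probably approximate least core guarantee of Yan and Procaccia with $\delta=0$, for every distribution at once.

The *nucleolus* is the unique efficient vector that lexicographically minimizes the decreasingly sorted list of deficits $v(S)-x(S)$ (Schmeidler 1969). It lies in the least core. We impose no individual rationality constraints, so this is also called the prenucleolus. The *Banzhaf value* $\operatorname{Ban}_i(v)$ is player $i$'s average marginal contribution to a uniformly random coalition of the other players.

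A *Gaussian prior* makes the values $(v(S))_S$ jointly Gaussian. Equivalently,

$$v(S)=v_g(S)=\mu(S)+\langle a_S,g\rangle,\qquad g\sim\mathcal N(0,I).$$

The prior is *normalized* if $\mathbb E\|v\|\le1$. It has *spread* $\kappa\ge1$ if $\operatorname{Var}v(S)\le\kappa^2/n$ for all $S$.

A normalized prior has all variances at most $\pi/2$, so it always has spread $\sqrt{2n}$. Constant spread is the scale at which $2^n$ Gaussian values are automatically of constant size: if $\|\mu\|\le1$ and all variances are at most $1/n$, then $\mathbb E\|v\|\le3$. The algorithm knows the prior and observes exact values.

## 3 Theoretical Results

### 3.1 Computing the Least Core for All Coalitions

**Theorem 1.** *Fix a normalized Gaussian prior with spread $\kappa$, and let $0<\epsilon\le1/2$. There are a distribution $\mathcal D$ over coalitions and integers*

$$k=O\!\left(\frac{\log(\kappa/\epsilon)}{\epsilon}\right),\qquad m\le(\kappa/\epsilon)^{O(1)}\,n^k$$

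*with the following property. To each list $S_1,\dots,S_m$ of coalitions one can assign a polynomial map $P$ of degree at most $k$ such that*

$$x=P\big(v(N),v(S_1),\dots,v(S_m)\big)$$

*is efficient. If the $S_j$ are drawn independently from $\mathcal D$, and $v$ from the prior, then $\mathbb E\operatorname{reg}(v,x)\le\epsilon$. The implied constants are absolute.*

The proof is in Appendix A. By averaging, one fixed list of coalitions achieves the same bound. For fixed $\epsilon$ and $\kappa$, the payoffs are therefore given by a formula of polynomial size. Some knowledge of the prior is necessary, since a point mass on a worst-case game is Gaussian.

The proof starts from a rule that sees the entire game. We average its output over slightly perturbed copies of the game. This is almost free because $e(v,x)$ is jointly convex, a property that Yan and Procaccia note in a footnote as approximate linearity of the core. The averaged rule is close to a polynomial of low degree. No such averaging is available when searching for the worst-off coalition, since an average of coalitions is not a coalition.

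This polynomial may still involve exponentially many values. However, the original rule responds to the game only through the coalitions that are currently worst off. We show that its low-degree part is nearly determined by a polynomial-size sample of such coalitions. This tells the designer which distribution to use: $\mathcal D$ is an equal mixture of the uniform distribution and the law of the worst-off coalition in a game *simulated from the prior*.

### 3.2 The Exponent Is Nearly Optimal

An algorithm is *non-adaptive* if it chooses all of its coalitions, possibly at random, before seeing any value. This includes sampling from any distribution.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every integer $k\ge2$ and all sufficiently large even $n$. For some normalized Gaussian prior with spread 1, every non-adaptive algorithm that evaluates $N$ and at most $n^{k-1}$ other coalitions, and outputs efficient payoffs, has expected regret at least $c/(k\sqrt{\log k})$.*

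The proof is in Appendix B. At constant spread, and for small fixed $\epsilon$, the optimal exponent of $n$ thus lies between $\Omega\big(\epsilon^{-1}/\sqrt{\log(1/\epsilon)}\big)$ and $O\big(\epsilon^{-1}\log(1/\epsilon)\big)$.

## 4 Interlude: Do the Core and the Shapley Value Usually Agree?

Encode a coalition $S$ by $\sigma^S\in\{\pm1\}^n$, with $+1$ on its members. Fix

$$\xi(r)=\sum_{p\ge1}c_pr^p,\qquad c_p\ge0,\quad \xi(1)\le1,\quad \xi'(1)<\infty .$$

The *dot-product prior* with kernel $\xi$ sets $v(S)=H(\sigma^S)-H(\sigma^\emptyset)$, where $H$ is centered Gaussian and

$$\mathbb E\,H(\sigma)H(\sigma')=\frac1n\,\xi\!\left(\frac{\langle\sigma,\sigma'\rangle}{n}\right).$$

The coefficient $c_p$ measures the strength of interactions of order $p$. An example is the kernel that decays exponentially in the normalized Hamming distance. Its constant term cancels in $v$, and all its other coefficients are positive.

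**Theorem 3.** *Fix $\xi$ as above, draw $v$ from the dot-product prior, and let $n\to\infty$.*

1. *Suppose $c_p>0$ for some odd $p\ge3$. Then the largest $\ell_1$ distance from a point of the least core to $\operatorname{Ban}(v)$ tends to zero in probability. With probability tending to one, the Shapley value has regret at least a positive constant depending only on $\xi$.*
2. *Otherwise the nucleolus, the Shapley value and the Banzhaf value are almost surely equal.*

*In both cases, if $m/n\to\infty$ and $S_1,\dots,S_m$ are independent uniform coalitions, then the $\ell_1$ distance from $\frac2m\sum_jv(S_j)\sigma^{S_j}$ to the nucleolus tends to zero in probability.*

The proof is in Appendix C. The second case is a known symmetry phenomenon (Deng and Papadimitriou 1994; Kar, Mitra, and Mutuswami 2009), included to complete the dichotomy.

The estimator does not use $\xi$. Adding a constant vector makes it efficient and at most doubles its error. An $\ell_1$ error of $\epsilon$ puts *every* coalition's deficit within $\epsilon$ of its deficit under the nucleolus. So the task that Yan and Procaccia prove exponentially hard in the worst case is easy for these games, even with $\delta=0$.

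## 5 Conclusion

Under a known normalized Gaussian prior, sampling can deliver the guarantee that motivates the least core: no coalition's deficit is much larger than the optimal bound. Our results are theoretical, and we have not tested how well Gaussian priors describe particular learning tasks.

Three questions remain open. Do polynomially many samples suffice without a bound on the spread? Can adaptive queries make the exponent independent of $\epsilon$? Which priors, beyond those of Theorem 3, admit efficient preprocessing?

## References

Balcan, M.-F.; Procaccia, A. D.; and Zick, Y. 2015. Learning Cooperative Games. In *IJCAI*.

Balkanski, E.; Syed, U.; and Vassilvitskii, S. 2017. Statistical Cost Sharing. In *NeurIPS*.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. 2009. Disorder Chaos and Multiple Valleys in Spin Glasses. arXiv:0907.3381.

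Chen, W.-K.; Panchenko, D.; and Subag, E. 2023. Generalized TAP Free Energy. *Communications on Pure and Applied Mathematics*.

Constantine, P. G.; Dow, E.; and Wang, Q. 2014. Active Subspace Methods in Theory and Practice. *SIAM Journal on Scientific Computing*.

Cornelisse, D.; Rood, T.; Malinowski, M.; Bachrach, Y.; and Kachman, T. 2022. Neural Payoff Machines. In *NeurIPS*.

De, A.; Nadimpalli, S.; O'Donnell, R.; and Servedio, R. A. 2024. Sparsifying Suprema of Gaussian Processes. arXiv:2411.14664.

Deng, X.; and Papadimitriou, C. H. 1994. On the Complexity of Cooperative Solution Concepts. *Mathematics of Operations Research*.

Eldan, R. 2018. Gaussian-Width Gradient Complexity, Reverse Log-Sobolev Inequalities and Nonlinear Large Deviations. *Geometric and Functional Analysis*.

Gamarnik, D.; Jagannath, A.; and Wein, A. S. 2020. Hardness of Random Optimization Problems for Boolean Circuits, Low-Degree Polynomials, and Langevin Dynamics. arXiv:2004.12063.

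Gemp, I.; et al. 2024. Approximating the Core via Iterative Coalition Sampling. In *AAMAS*.

Harris, K.; Prasad, S.; and Trockman, A. 2026. In-Context Credit Assignment via the Core. arXiv:2605.06920.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*.

Kar, A.; Mitra, M.; and Mutuswami, S. 2009. On the Coincidence of the Prenucleolus and the Shapley Value. *Mathematical Social Sciences*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Rundel, D.; Witter, R. T.; Thies, S. M. A. R.; Feurer, M.; Fumagalli, F.; and Bischl, B. 2026. ShapleyOG: Fast Adaptive Shapley Value Estimation with Odd Gaussian Processes. arXiv:2611.07173.

Schmeidler, D. 1969. The Nucleolus of a Characteristic Function Game. *SIAM Journal on Applied Mathematics*.

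Schulz, A. S.; and Uhan, N. A. 2013. Approximating the Least Core Value and Least Core of Cooperative Games with Supermodular Costs. *Discrete Optimization*.

Subag, E. 2024. Free Energy Landscapes in Spherical Spin Glasses. *Duke Mathematical Journal*.

Yan, T.; and Procaccia, A. D. 2021. If You Like Shapley Then You'll Love the Core. In *AAAI*.

## A Proof of Theorem 1

Throughout the appendices, $|\cdot|$ is the Euclidean norm, or the Hilbert–Schmidt norm of a matrix. For a function of a standard Gaussian vector $g$, put $\|F\|_q=(\mathbb E|F(g)|^q)^{1/q}$, $q>1$. The symbol $\|\cdot\|_1$ always denotes the $\ell_1$ norm of a vector. We use the following standard facts (Boucheron, Lugosi, and Massart 2013; O'Donnell 2014).

- **Concentration.** If $f$ is $L$-Lipschitz, each tail of $f(g)-\mathbb Ef$ beyond $t$ has probability at most $e^{-t^2/2L^2}$. The expected maximum of $J$ such centered variables is at most $L\sqrt{2\ln J}$. A maximum of jointly Gaussian variables with variances at most $L^2$ is $L$-Lipschitz.
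- **Poincaré.** $\operatorname{Var}f(g)\le\mathbb E|\nabla f(g)|^2$.
- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max X\le\mathbb E\max Y$.
- **Hermite expansion.** Let $F^{\le k}$ be the orthogonal projection of $F$ onto polynomials of degree at most $k$. For Lipschitz $F$, the Jacobian satisfies $D(F^{\le k})=(DF)^{\le k-1}$. The operator $T_\rho F(g)=\mathbb E_{g'}F(\rho g+\sqrt{1-\rho^2}g')$ multiplies the part of degree $j$ by $\rho^j$.
- **Hypercontractivity.** A polynomial $h$ of degree at most $j$ satisfies $\|h\|_q\le(q-1)^{j/2}\|h\|_2$ for $q\ge2$. The vector-valued case follows from the scalar case by Minkowski's inequality.

We first reduce to $v(N)=0$. The game $w(S)=\frac12\big(v(S)-\frac{|S|}nv(N)\big)$ has a normalized Gaussian prior with spread $\kappa$. If $z(N)=0$, then $x=\frac{v(N)}n\mathbf 1+2z$ is efficient for $v$, and $\operatorname{reg}(v,x)=2\operatorname{reg}(w,z)$. So we assume $v(N)=0$ and prove a regret bound of $16\epsilon$. The theorem follows on replacing $\epsilon$ by $\epsilon/32$.

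Let $Z=\{z:z(N)=0\}$. The function $e(v,z)$ is jointly convex, and it is 1-Lipschitz with respect to both $\|v\|$ and $\|z\|_1$. Taking $S=\emptyset$ gives $e^\star(v)\ge0$. Since $2\mu-v$ has the same law as $v$, we have $\mathbb E\|v-\mu\|\le1$. The Poincaré inequality gives $\mathbb E\|v\|^2\le1+\pi/2\le3$.

The first lemma confines the payoffs to a small Euclidean ball.

**Lemma 1.** *Let $R=24\kappa^2/\epsilon^3$. There is a set $\mathcal A\subset Z$ of at most $(25/\epsilon^2)^n$ points, with Euclidean diameter at most $R/\sqrt n$, such that $\mathbb E\min_{z\in\mathcal A}\operatorname{reg}(v,z)\le12\epsilon$.*

*Proof.* For a finite set $\mathcal A$, write $\psi_{\mathcal A}=\min_{z\in\mathcal A}\operatorname{reg}(v,z)$. As a function of $g$, it is $2\kappa/\sqrt n$-Lipschitz.

The coalition $\{i:z_i<0\}$ shows that $e(v,z)\ge\|z\|_1/2-\|v\|$ on $Z$. Also $e^\star(v)\le e(v,0)\le\|v\|$. Hence every least core point has $\|z\|_1\le4\|v\|$.

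Put $B=12/\epsilon$. Let $\mathcal A_0$ be a maximal $\epsilon$-separated subset of $\{z\in Z:\|z\|_1\le B\}$, in the $\ell_1$ norm, that contains $0$. By comparing volumes, it has at most $(1+2B/\epsilon)^n\le(25/\epsilon^2)^n$ points. We have $\psi_{\mathcal A_0}\le\epsilon$ when $\|v\|\le3/\epsilon$, and $\psi_{\mathcal A_0}\le\|v\|$ always. Therefore

$$\mathbb E\psi_{\mathcal A_0}\le\epsilon+\tfrac\epsilon3\,\mathbb E\|v\|^2\le2\epsilon .$$

Let $\theta=(\epsilon/\kappa)^4$, so that $R=2B/\sqrt\theta$. If $\theta n<1$, take $\mathcal A=\mathcal A_0$. Otherwise put $s=\lceil\theta n\rceil\le\min(2\theta n,n)$.

Each point of $\mathcal A_0$ is the mean of a random element of $\{0,\pm Be_1,\dots,\pm Be_n\}$. Averaging $s$ independent copies shows that it is within Euclidean distance $B/\sqrt s$ of an average of $s$ such elements. Thus $\mathcal A_0$ splits into $J\le\binom{2n+s}{s}\le(3en/s)^s$ parts, each of diameter at most $2B/\sqrt s\le R/\sqrt n$. Moreover,

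$$\ln(2J)\le2\theta n\ln(6e/\theta)\le8\sqrt\theta\,n .$$

By Markov's inequality, $\Pr[\psi_{\mathcal A_0}\le4\epsilon]\ge1/2$. So some part $\mathcal A$ has $\Pr[\psi_{\mathcal A}\le4\epsilon]\ge1/(2J)$. Concentration now gives

$$\mathbb E\psi_{\mathcal A}\le4\epsilon+\frac{2\kappa}{\sqrt n}\sqrt{2\ln(2J)}\le4\epsilon+8\kappa\theta^{1/4}=12\epsilon.\qquad\square$$

Next is a form of the level-$k$ inequality.

**Lemma 2.** *Let $c(g)$ be vector-valued, with $|c|\le1$ and $\mathbb E|c|\le\alpha$, where $\alpha\ge2^{-n}$. Then $\|c^{\le j}\|_2\le2\alpha n^{j/2}$.*

*Proof.* Put $h=c^{\le j}$. By Hölder's inequality and hypercontractivity,

$$\|h\|_2^2=\mathbb E\langle c,h\rangle\le\|c\|_{(n+1)/n}\|h\|_{n+1}\le\alpha^{n/(n+1)}n^{j/2}\|h\|_2 .$$

Finally, $\alpha^{-1/(n+1)}\le2$. $\square$

The third lemma is the main step. It shows that if a rule's Jacobian is always a bounded combination of the directions $a_S$, then its low-degree part nearly depends on a few of them.

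**Lemma 3.** *Let $F$ be Lipschitz, and suppose that almost everywhere*

$$DF(g)=\sum_Sc_S(g)\,a_S^\top,\qquad|c_S(g)|\le\Lambda q_S(g),$$

*where $(q_S(g))_S$ is a probability vector. Draw $S_1,\dots,S_m$ independently from $\mathcal D(S)=\frac12(\mathbb Eq_S+2^{-n})$. Let $\Pi$ be the orthogonal projection onto the span of the $a_{S_j}$. For $G=F^{\le k}$ with $k\ge1$,*

$$\mathbb E_{S_1,\dots,S_m}\big\|G-\mathbb E[G\mid\Pi g]\big\|_2^2\le\frac{16\Lambda^2\kappa^2n^{k-2}}m .$$

*Proof.* Apply Lemma 2 to $c_S/\Lambda$ with $\alpha=2\mathcal D(S)$. This gives $\|c_S^{\le k-1}\|_2\le4\Lambda\mathcal D(S)n^{(k-1)/2}$. Since $|a_S|\le\kappa/\sqrt n$, the matrix-valued functions

$$Y_S=\frac{c_S^{\le k-1}a_S^\top}{\mathcal D(S)}$$

satisfy $\|Y_S\|_2^2\le L:=16\Lambda^2\kappa^2n^{k-2}$. Their mean under $S\sim\mathcal D$ is $(DF)^{\le k-1}=DG$.

Hence $\bar Y=\frac1m\sum_jY_{S_j}$ satisfies $\mathbb E\|DG-\bar Y\|_2^2\le L/m$. As $\bar Y(I-\Pi)=0$, we obtain $\mathbb E\|DG\,(I-\Pi)\|_2^2\le L/m$. Now fix $\Pi g$ and apply the Poincaré inequality in the variable $(I-\Pi)g$ to each coordinate of $G$. $\square$

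*Proof of Theorem 1.* Take $\mathcal A$ from Lemma 1, put $\lambda=n\ln(25/\epsilon^2)/\epsilon$, and define

$$p_z(g)=\frac{e^{-\lambda e(v_g,z)}}{\sum_{z'\in\mathcal A}e^{-\lambda e(v_g,z')}},\qquad F(g)=\sum_{z\in\mathcal A}p_z(g)\,z .$$

By convexity, and because the entropy of $p$ is at most $\ln|\mathcal A|\le\lambda\epsilon$,

$$e(v_g,F(g))\le\sum_zp_z(g)\,e(v_g,z)\le\min_{z\in\mathcal A}e(v_g,z)+\epsilon .$$

So $F$ has expected regret at most $13\epsilon$.

*Smoothing.* Let $\rho=1-\epsilon$ and $\tilde g=\rho g+\sqrt{1-\rho^2}g'$, with $g'$ an independent copy of $g$. Then $\mathbb E[v_{\tilde g}\mid g]=v_{\rho g}$, and joint convexity gives

$$e\big(v_{\rho g},T_\rho F(g)\big)\le\mathbb E\big[e(v_{\tilde g},F(\tilde g))\mid g\big].$$

The vector $\tilde g$ has the same law as $g$, and $\mathbb E\|v_g-v_{\rho g}\|=\epsilon\,\mathbb E\|v-\mu\|\le\epsilon$. Hence $T_\rho F$ has expected regret at most $14\epsilon$.

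*Sampling.* Let $S(g,z)$ be the first coalition, in a fixed order, that attains $e(v_g,z)$. The function $F$ is Lipschitz, and almost everywhere

$$DF(g)=-\lambda\sum_{z\in\mathcal A}p_z(g)\,\big(z-F(g)\big)\,a_{S(g,z)}^\top .$$

Grouping terms by coalition, we see that Lemma 3 applies with

$$q_S(g)=\sum_{z:\,S(g,z)=S}p_z(g),\qquad\Lambda=\lambda R/\sqrt n .$$

Use its distribution $\mathcal D$, put $G=F^{\le k}$, and output

$$\hat z=T_\rho\,\mathbb E[G\mid\Pi g].$$

This is a polynomial of degree at most $k$ in $\Pi g$, and $\Pi g$ is an affine function of $v(S_1),\dots,v(S_m)$. It takes values in $Z$, because $F$ does and every operation applied to $F$ is linear.

*Error.* We have $\|T_\rho(F-G)\|_2\le\rho^k\|F-\mathbb EF\|_2\le e^{-\epsilon k}R/\sqrt n$. Also, $T_\rho$ is a contraction, and $\|z\|_1\le\sqrt n|z|$. Lemma 3 therefore yields

$$\mathbb E\|T_\rho F-\hat z\|_1\le Re^{-\epsilon k}+4\lambda R\kappa\sqrt{n^{k-2}/m}.$$

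Choose $k=\lceil\epsilon^{-1}\ln(R/\epsilon)\rceil$ and $m=\lceil16\lambda^2R^2\kappa^2n^{k-2}/\epsilon^2\rceil$. These have the stated sizes, and they make each term at most $\epsilon$. Thus $\hat z$ has expected regret at most $16\epsilon$. $\square$

## B Proof of Theorem 2

We use the following reformulation here and in Appendix C. Suppose $v(S)=H(\sigma^S)-H(\sigma^\emptyset)$. For efficient $x$ we have $x(S)=\frac12(\langle x,\sigma^S\rangle+v(N))$, so

$$e(v,x)=\max_\sigma\big(H(\sigma)-\langle x/2,\sigma\rangle\big)-H(\sigma^\emptyset)-v(N)/2. \tag{1}$$

The last two terms do not depend on $x$.

In our construction, half of the players encode a point of a sphere. The right payoffs for the other half are random polynomials of degree $k$ evaluated at the best such point. A non-adaptive algorithm cannot know in advance where to evaluate them.

**The prior.** Split $N$ into sets $A$ and $B$ of size $b=n/2$, and write $\sigma=(\alpha,\tau)$ accordingly. Put

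$$t=\frac1{10\sqrt k},\qquad d=\left\lfloor\frac{b-1}{\log_2(3/t)}\right\rfloor,\qquad a=\frac{\sqrt{d/n}}{10k}.$$

The unit sphere of $\mathbb R^d$ has a $t$-net $U$ with at most $(3/t)^d\le2^{b-1}$ points. Fix a surjection $u:\{\pm1\}^A\to U$ with $u(-\alpha)=u(\alpha)$.

Let $g\in\mathbb R^d$ and $Y_i\in(\mathbb R^d)^{\otimes k}$, $i\in B$, be independent standard Gaussians. For a unit vector $u$, put $h_i(u)=\langle Y_i,u^{\otimes k}\rangle$. Define

$$H(\alpha,\tau)=\langle g,u(\alpha)\rangle+\frac a{\sqrt b}\big\langle\tau,h(u(\alpha))\big\rangle,\qquad v(S)=H(\sigma^S)-H(\sigma^\emptyset).$$

Every value has variance at most 8. So $v/(5\sqrt n)$ is normalized and has spread 1. It suffices to show that the expected regret in $v$ is at least $a\sqrt n/3$, because $a=\Omega(1/(k\sqrt{\log k}))$.

Write $y=x/2$, $\Phi(y)=\max_\sigma(H(\sigma)-\langle y,\sigma\rangle)$ and $u^\star=g/|g|$. For unit vectors,

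$$|u^{\otimes k}-u'^{\otimes k}|^2=2(1-\langle u,u'\rangle^k)\le k|u-u'|^2. \tag{2}$$

**A good allocation.** Set $y_B=ab^{-1/2}h(u^\star)$. Let $y_A$ be the constant vector that makes $2y$ efficient. Then $\mathbb E\|y_A\|_1\le\mathbb E|y(B)|+\mathbb E|v(N)|/2\le3$.

Condition on $g$. By (2), the variables

$$\frac{\langle\tau,h(u)-h(u^\star)\rangle}{\sqrt{bk}\,|u-u^\star|},\qquad u\in U,\ \tau\in\{\pm1\}^B,$$

are centered Gaussians with variance at most 1. There are at most $2^n$ of them, so their largest absolute value $W$ satisfies $\mathbb E[W^2\mid g]\le2n$ for large $n$. Since $\langle g,u\rangle=|g|(1-|u-u^\star|^2/2)$,

$$\Phi(y)\le|g|+\max_{s\ge0}\Big(a\sqrt k\,Ws-\frac{|g|s^2}2\Big)+\|y_A\|_1=|g|+\frac{a^2kW^2}{2|g|}+\|y_A\|_1 .$$

Using $\mathbb E|g|^{-1}\le(d-2)^{-1/2}$ and $a\sqrt n\to\infty$, we get

$$\mathbb E\Phi(y)\le\mathbb E|g|+(0.1+o(1))\,a\sqrt n. \tag{3}$$

**The algorithm's allocation.** Fix the algorithm's random bits. Its coalitions, together with $\emptyset$ and $N$, determine points $u_1,\dots,u_m\in U$, where $m\le n^{k-1}+2$. Let $\Pi$ project onto the span of the $u_j^{\otimes k}$. The output $y$ is a function of $g$ and the tensors $\Pi Y_i$.

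Let $u^\circ\in U$ be the point nearest to $u^\star$. Given $g$ and the $\Pi Y_i$, each $h_i(u^\circ)$ is Gaussian. By (2), its standard deviation is

$$\varsigma=|(I-\Pi)(u^\circ)^{\otimes k}|\ge1-|\Pi(u^\star)^{\otimes k}|-\sqrt k\,t .$$

Let $\Sigma$ be the second moment matrix of $(u^\star)^{\otimes k}$. For independent uniform unit vectors $u,u'$, we have $|\Sigma|^2=\mathbb E\langle u,u'\rangle^{2k}\le(2k/d)^k$. Hence

$$\mathbb E|\Pi(u^\star)^{\otimes k}|^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt m\,|\Sigma|=o(1),$$

and $\mathbb E\varsigma\ge0.9-o(1)$.

Choose $\alpha$ with $u(\alpha)=u^\circ$ and $\langle y_A,\alpha\rangle\le0$, which is possible because $u$ is even. Optimizing over $\tau$ gives

$$\Phi(y)\ge|g|(1-t^2/2)+\big\|ab^{-1/2}h(u^\circ)-y_B\big\|_1 .$$

A Gaussian with standard deviation $\varsigma$ has expected distance at least $\varsigma\sqrt{2/\pi}$ from any constant. Also $\mathbb E|g|\,t^2/2\le\sqrt d\,t^2/2=0.05\,a\sqrt n$. Therefore

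$$\mathbb E\Phi(y)\ge\mathbb E|g|+\Big(\frac{0.9}{\sqrt\pi}-0.05-o(1)\Big)a\sqrt n. \tag{4}$$

By (1), (3) and (4), the expected regret is at least $(0.35-o(1))a\sqrt n$. $\square$

## C Proof of Theorem 3

Write $H(\sigma)=\langle h,\sigma\rangle+H_0(\sigma)$, where the $h_i$ are independent $\mathcal N(0,c_1/n^2)$ variables and $H_0$ is independent of $h$, with kernel $\xi_0(r)=\xi(r)-c_1r$. Note that $|\xi_0(r)|\le r^2$. Put

$$\Phi(y)=\max_\sigma\big(H_0(\sigma)-\langle y,\sigma\rangle\big).$$

By (1), the least core consists of the efficient $x$ that minimize $\Phi(x/2-h)$.

The main task is to show, in the first case of the theorem, that every $y$ of non-negligible size increases $\Phi$, even if $y$ depends on $H_0$. Until the final proof we assume that $c_p>0$ for some odd $p\ge3$. The letters $c$ and $C$ denote positive constants that depend only on $\xi$ and may change from line to line.

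For odd $p$ and $r\in[-1,1]$ we have $1-r^p\ge(1-r)/2$. Together with $\xi'(1)<\infty$, this gives

$$c(1-r)\le\xi_0(1)-\xi_0(r)\le C(1-r)\qquad(-1\le r\le1). \tag{5}$$

Let $E_0=\mathbb E\Phi(0)$. Comparing $H_0$ with $\langle g,\sigma\rangle/n$ by Sudakov–Fernique gives $c\le E_0\le C$. For $\theta\in\{-1,-1+2/n,\dots,1\}$, define

$$\Sigma_\theta=\{\sigma:\langle\sigma,\mathbf 1\rangle=\theta n\},\qquad M(\theta)=\mathbb E\max_{\Sigma_\theta}H_0 .$$

We first find a slightly biased slice on which the maximum is almost unchanged.

**Lemma 4.** *For every sufficiently small $s>0$ there is $\theta_s>0$ such that, for all large $n$, some $\theta\in[\theta_s,Cs]$ satisfies $M(\theta)\ge E_0-s\theta$.*

*Proof.* The function $f(y)=\mathbb E\Phi(y)$ is convex and 1-Lipschitz in $\ell_1$. It is invariant under sign changes of coordinates, because the law of $H_0$ is. So it is nondecreasing in each $|y_i|$.

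Let $g$ be an independent standard Gaussian vector and let $0<u\le1$. By (5), adding $u\langle g,\sigma\rangle/n$ to $H_0$ multiplies the variance of every increment by a factor between $1+cu^2$ and $1+Cu^2$. Sudakov–Fernique gives

$$E_0+cu^2\le\mathbb Ef(ug/n)\le E_0+Cu^2 .$$

Put $\bar f(s)=f(s\mathbf 1/n)$. Jensen's inequality gives $\bar f(u\sqrt{2/\pi})\le\mathbb Ef(ug/n)$, so $\bar f(s)\le E_0+Cs^2$ for $s\le1/2$. Clipping the coordinates of $ug$ to $[-s,s]$ gives

$$\mathbb Ef(ug/n)\le\bar f(s)+\mathbb E(u|g_1|-s)_+ .$$

The last term is $o(u^2)$ as $u\to0$. Choosing $u$ small, we obtain $\bar f(s)\ge E_0+\gamma_s$, where $\gamma_s>0$ does not depend on $n$.

There are $n+1$ slices, and $M(\theta)=M(-\theta)$. By concentration,

$$0\le\bar f(s)-\max_{\theta\ge0}\big(M(\theta)+s\theta\big)\le o(1).$$

For large $n$, a maximizing $\theta$ therefore satisfies $M(\theta)+s\theta\ge E_0+\gamma_s/2$. Since $M(\theta)\le E_0$, we get $\theta\ge\theta_s:=\gamma_s/(2s)$. Finally,

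$$E_0+s\theta\le M(\theta)+2s\theta\le\bar f(2s)\le E_0+Cs^2,$$

so $\theta\le Cs$. $\square$

For $\sigma,\sigma'\in\Sigma_\theta$, define the centered overlap

$$q(\sigma,\sigma')=\frac{\langle\sigma-\theta\mathbf 1,\sigma'-\theta\mathbf 1\rangle}n=\frac{\langle\sigma,\sigma'\rangle}n-\theta^2 .$$

Let $\mathcal T$ be the set of $\ell$-tuples in $\Sigma_\theta$ whose pairwise centered overlaps are at most $\delta$ in absolute value. The next lemma adapts the argument of Chatterjee (2009) to slices.

**Lemma 5.** *Fix $\ell$ and $\delta>0$. Let $X$ be a centered Gaussian process on $\Sigma_\theta$ with covariance $\zeta(q)/n$, where $|\zeta(q)|\le2q^2$. Then, uniformly in $\theta$ and $\zeta$,*

$$\mathbb E\max_{\mathcal T}\frac1\ell\sum_{j=1}^\ell X(\sigma^j)\ge\mathbb E\max X-o(1).$$

*Proof.* Fix $\beta\ge1$. Let $X^1,X^2$ be $\rho$-correlated copies of $X$. Given these processes, draw $\sigma^j,\tau^j$ independently with probabilities proportional to $e^{\beta nX^j}$, for $j=1,2$. Write $\mathbb E_\rho$ for the overall expectation and $q=q(\sigma^1,\sigma^2)$. Gaussian integration by parts gives

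$$\partial_\rho\mathbb E_\rho f(q)=\beta^2n\,\mathbb E_\rho\Big[f(q)\big(\zeta(q)-\zeta(q(\sigma^1,\tau^2))-\zeta(q(\tau^1,\sigma^2))+\zeta(q(\tau^1,\tau^2))\big)\Big].$$

Take $f(q)=e^{\lambda nq^2}$ with $\lambda\ge0$. All four overlaps have the same law, and both $f(q)$ and $q^2$ are nondecreasing in $|q|$. By the rearrangement inequality, the right side is at most $8\beta^2n\,\mathbb E_\rho[q^2f(q)]$. It follows that

$$\rho\mapsto\mathbb E_\rho\exp\big((1/16-8\beta^2\rho)\,nq^2\big)$$

is nonincreasing on $[0,\rho_0]$, where $\rho_0=1/(256\beta^2)$.

At $\rho=0$, permutation symmetry makes $\sigma^1$ and $\sigma^2$ independent and uniform on the slice. Then $nq/4$ is a centered hypergeometric variable, and Hoeffding's (1963) bound gives $\Pr[|q|>u]\le2e^{-nu^2/8}$. So the displayed function is at most 3, and hence $\mathbb E_{\rho_0}q^2\le64/n$.

Expanding $q^2$ in coordinates shows that $\mathbb E_\rho q^2$ is a sum of terms $\mathbb E[F(X^1)F(X^2)]$. By the Hermite expansion it equals $\sum_jw_j\rho^j$, where $w_j\ge0$ and $\sum_jw_j\le1$. For every $K$, therefore,

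$$\mathbb E_\rho q^2\le\frac{64}{n\rho_0^K}+\rho^K .$$

Thus $\mathbb E_\rho q^2\to0$ for each fixed $\rho<1$.

Now let $X^j=\sqrt\rho\,X+\sqrt{1-\rho}\,\tilde X^j$ for $j\le\ell$, with independent copies $\tilde X^j$ of $X$. Draw $\sigma^j$ from $X^j$ as above. The resulting tuple lies in $\mathcal T$ with probability $1-o(1)$. Since $\mathbb E[X\mid X^j]=\sqrt\rho\,X^j$,

$$\mathbb EX(\sigma^j)=\sqrt\rho\,\mathbb EX^j(\sigma^j)\ge\sqrt\rho\,\Big(\mathbb E\max X-\frac{\ln2}\beta\Big).$$

The exceptional event contributes $o(1)$, because $\mathbb E\max X^2=O(1)$. Let $n\to\infty$, and then let $\rho\to1$ and $\beta\to\infty$. $\square$

Averages over nearly orthogonal tuples concentrate strongly enough for a union bound over all sign patterns. This gives the uniform statement we need.

**Lemma 6.** *For every $\eta>0$ there is $\gamma>0$ such that, with probability $1-o(1)$, every $y$ with $\|y\|_1\ge\eta$ satisfies $\Phi(y)\ge\Phi(0)+\gamma$.*

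*Proof.* Fix a small $s$ and take $\theta\le1/2$ from Lemma 4. Fix $\delta\le\theta_s^4$, to be decreased below, and put $\ell=\lceil1/\delta\rceil$. On $\Sigma_\theta$, expand

$$\xi_0(\theta^2+q)=\xi_0(\theta^2)+\xi_0'(\theta^2)\,q+\zeta(q).$$

The series $\zeta$ has nonnegative coefficients and only terms of degree at least two. Since $|q|\le1-\theta^2$ and $\zeta(1-\theta^2)\le1$, we have $|\zeta(q)|\le2q^2$. Thus on the slice, $H_0$ is distributed as a process $X$ as in Lemma 5 plus an independent centered process.

We have $\xi_0'(\theta^2)\le C\theta^2$. By (5), the increments of $X$ have at least $1-C\theta^2$ times the variance of those of $H_0$. By Sudakov–Fernique and Lemma 4,

$$\mathbb E\max X\ge M(\theta)-C\theta^2\ge E_0-Cs\theta .$$

For $\tau\in\{\pm1\}^n$, with $\odot$ denoting the coordinatewise product, define

$$\Psi_\tau=\max_{\mathcal T}\frac1\ell\sum_jH_0(\tau\odot\sigma^j).$$

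All the $\Psi_\tau$ have the same law. Jensen's inequality and Lemma 5 give $\mathbb E\Psi_\tau\ge E_0-Cs\theta-o(1)$.

Each average in this maximum has variance at most $(\delta+(\theta^2+\delta)^2)/n\le5\theta^4/n$. So $\Psi_\tau$ falls more than $3\theta^2$ below its mean with probability at most $e^{-0.9n}$. Take a union bound over the $2^n$ choices of $\tau$, and use the concentration of $\Phi(0)$. With probability $1-o(1)$,

$$\Psi_\tau\ge\Phi(0)-Cs\theta-o(1)\quad\text{for all }\tau. \tag{6}$$

By (5) and a union bound over $4^n$ pairs, we may also assume that changing any $j$ coordinates of any $\sigma$ changes $H_0$ by at most $C\sqrt{j/n}$.

Given $y$, choose $\tau$ with $\tau_iy_i=-|y_i|$ for all $i$. Let $\bar\sigma$ be the average of a tuple that attains $\Psi_\tau$. Then $|\bar\sigma-\theta\mathbf 1|^2\le2\delta n$, so at most $8\delta n/\theta^2$ coordinates have $\bar\sigma_i<\theta/2$.

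Set those coordinates to $+1$ in every member of the tuple. This changes the average of $H_0$ by at most $C\sqrt\delta/\theta$, which is at most $\theta^2$ if $\delta$ is small enough in terms of $\theta_s$. Every coordinate of the new $\bar\sigma$ is at least $\theta/2$, so $-\langle y,\tau\odot\bar\sigma\rangle\ge\theta\|y\|_1/2$.

Averaging over the modified tuple and using (6), we obtain

$$\Phi(y)\ge\Phi(0)+\theta\big(\|y\|_1/2-Cs\big)-o(1)$$

for all $y$ simultaneously. Choose $s$ so that $Cs\le\eta/4$, and take $\gamma=\theta_s\eta/8$. $\square$

*Proof of Theorem 3.* Expand $H_0(\sigma)=\sum_T\hat H_0(T)\prod_{i\in T}\sigma_i$. The covariance of $H_0$ depends only on $\sigma\odot\sigma'$. So the coefficients are independent centered Gaussians, and their variances sum to at most $1/n$.

*The Banzhaf value.* We have $\operatorname{Ban}_i(v)=2h_i+2\hat H_0(\{i\})$. If $r$ is the average of $n$ independent uniform signs, then

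$$\operatorname{Var}\hat H_0(\{i\})=\frac{\mathbb E[r\,\xi_0(r)]}n\le\frac{\mathbb E|r|^3}n=O(n^{-5/2}).$$

Hence $\mathbb E\|\operatorname{Ban}(v)-2h\|_1=o(1)$.

*Case 1.* The difference $v(N)-2h(N)=H_0(\mathbf 1)-H_0(-\mathbf 1)$ tends to zero in probability. So some efficient vector is within $o(1)$ of $2h$ in $\ell_1$. By Lemma 6 and (1), with probability $1-o(1)$,

$$\text{every efficient }x\text{ with }\|x-2h\|_1\ge2\eta\text{ has regret at least }\gamma/2. \tag{7}$$

As $\eta$ is arbitrary, the least core converges to $2h$, and hence to the Banzhaf value. It contains the nucleolus.

By linearity, symmetry and the null player axiom, the Shapley value $\phi$ satisfies

$$\phi_i-2h_i=2\sum_{T\ni i,\ |T|\text{ odd}}\frac{\hat H_0(T)}{|T|}.$$

Take an odd $p\ge3$ with $c_p>0$. Each $T$ of size $p$ has $\operatorname{Var}\hat H_0(T)\ge c_p\,p!/n^{p+1}$. Thus $\operatorname{Var}(\phi_i-2h_i)\ge c/n^2$ for large $n$, and $\mathbb E\|\phi-2h\|_1\ge c$. For every sign vector $\tau$, the variance of $\langle\tau,\phi-2h\rangle$ is at most $4/n$. By concentration, $\|\phi-2h\|_1\ge c/2$ with probability $1-o(1)$. Now (7) bounds the regret of $\phi$ from below.

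*Case 2.* Here $H_0(-\sigma)=H_0(\sigma)$ almost surely. The formulas above give $\phi=\operatorname{Ban}(v)=2h$, and this vector is efficient. For $y(N)=0$, the efficient vectors $2h+y$ and $2h-y$ have the same multiset of deficits, as one sees by replacing each coalition with its complement. Since the nucleolus is unique, it equals $2h$.

*Estimation.* Given $v$, the vector $\hat b=\frac2m\sum_jv(S_j)\sigma^{S_j}$ has mean $\operatorname{Ban}(v)$. Since $\mathbb Ev(S)^2\le4/n$, each coordinate has mean squared error at most $16/(nm)$. Therefore $\mathbb E\|\hat b-\operatorname{Ban}(v)\|_1\le4\sqrt{n/m}$, which tends to zero. $\square$
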